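\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\kp}{\mathsf P}
\newcommand{\tp}{\tilde{\mathsf P}}
\newcommand{\cp}{\mathcal P}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\mathbf e}
\newcommand{\bH}{\mathbf H}
\newcommand{\bT}{\mathbf T}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\cb}{c_{\mathrm b}}
\newcommand{\cv}{c_{\mathrm v}}

\title{Short Proofs for Q-Learning and Actor-Critic Methods\\ in Robust Average-Reward Reinforcement Learning}
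\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit model-free learning in distributionally robust average-reward Markov decision processes. For contamination, total-variation and Wasserstein uncertainty sets, Xu, Ganesh and Aggarwal proved that the optimal robust Bellman operator contracts a semi-norm, and that robust $Q$-learning reaches accuracy $\epsilon$ with $\tilde\cO(\epsilon^{-2})$ samples. We give a short, self-contained proof of both statements, for the same algorithm, under weaker hypotheses and with explicit constants. Our semi-norm is a finite sum of spans built from the nominal kernel alone. The sum telescopes under a nominal transition, and the adversary costs one triangle inequality. The convergence rate follows from a single two-term potential and the convexity of the square. No joint spectral radius, Moreau envelope or preliminary bound on the iterates is needed. The same lemmas also give their actor--critic guarantees.
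\end{abstract}

\section{Introduction}

Reinforcement learning (RL) agents are often trained in a simulator and then used in an environment with somewhat different dynamics. Robust RL guards against this mismatch by optimizing the worst case over a set of transition kernels around the nominal one. For tasks that run indefinitely, the natural objective is the worst-case long-run average reward.

Robust $Q$-learning for this objective was introduced, with an asymptotic analysis, in \cite{wang2023}. Xu, Ganesh and Aggarwal \cite{XGA} established its finite-sample theory. Their main result has two parts. The optimal robust Bellman operator $\bH$ is a one-step contraction in some semi-norm \cite[Theorem 4.3]{XGA}, and consequently $Q$-learning attains mean-square error $\epsilon^2$ from $\tilde\cO(\epsilon^{-2})$ nominal samples \cite[Theorem 4.4]{XGA}. They obtain the same rate for an actor--critic method. The theorems and algorithms in the present paper are theirs. Our contribution is a simpler proof.

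\subsection{Challenges and Contributions}

Any proof faces two difficulties. First, the hypothesis concerns $L$ steps of the nominal dynamics, whereas the conclusion concerns one step of a nonlinear worst-case operator. The proof in \cite{XGA} bounds the Dobrushin coefficients of products of admissible kernels, deduces a bound on a joint spectral radius, builds an extremal norm, converts it to a semi-norm, and represents differences $\bH Q-\bH Q'$ by admissible kernels. Second, the semi-norm is not smooth, while the noise is biased and grows with the iterate. For this, \cite{XGA} uses a generalized Moreau envelope on a quotient space and estimates its gradient in dual semi-norms. We replace each of these two arguments by one elementary lemma.

\begin{itemize}
\item \textbf{Contraction from the nominal kernel alone.} We measure a vector $v$ by the sum of its spans after $0,1,\dots,L-1$ nominal steps. If $L$-step rows overlap in mass $\beta$, a nominal step lowers this sum by at least $\beta\spn v$. An adversary who moves mass $\theta$ raises it by at most $2L\theta\spn v$. This gives the contraction factor $1-\beta/L+2\theta$ (Theorem~\ref{thm:contraction}). It is below one precisely when $\theta<\beta/(2L)$, the threshold found in \cite{XGA}. The argument uses neither products of perturbed kernels, nor stationary distributions, nor convexity of the uncertainty sets.

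\item \textbf{The $Q$-learning rate from one drift inequality.} We write the error as $y+z$, where $z$ is the running average of the noise, and track
\[
\Phi=\frac{\|y\|^2}{\gamma}+\frac{|z|^2}{1-\gamma}.
\]
Here $\gamma$ is the contraction factor and $|\cdot|$ is a Euclidean norm. With these weights $\Phi$ dominates the squared error, and it satisfies a one-step recursion that absorbs both the bias and the growth of the noise (Theorem~\ref{thm:Q}).

\item \textbf{Actor--critic from the same lemmas.} Our semi-norm on value functions always lies between the span and $L$ times the span. The critic bounds are therefore uniform over policies with no further work (Theorems~\ref{thm:critic} and~\ref{thm:actor}).
\end{itemize}

Appendix~\ref{app:Q} is the entire proof of the main result. It includes the bias and variance bounds for the multilevel estimator, which \cite{XGA} imports from \cite{XMA}. The only theorem it invokes is Banach's fixed-point theorem.

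\section{Related Work}

The analysis in \cite{XGA} extends the policy-evaluation analysis of Xu, Mondal and Aggarwal \cite{XMA}. Sample complexities for robust average-reward problems are also known for other methods, including Halpern iteration \cite{roch} and model-based approaches \cite{yang,lu}. These results do not concern the $Q$-learning recursion studied here, and we know of no other proof of the theorems of \cite{XGA}. The estimator is the randomized multilevel Monte Carlo (MLMC) estimator of \cite{blanchet}, truncated as in \cite{wang2024,XMA}. Our analysis of it follows the plan of \cite{XMA}, which rests on Lipschitz dependence on the center of the uncertainty set.

Turning a multi-step contraction into a one-step contraction by summing or maximizing over iterates is the classical construction of an adapted norm; see \cite{rota}, and \cite[Section 8.5]{puterman} for multi-step span contractions. The closest recent work is by Chen, Chen, Si and Wang \cite{CCSW}, who use a weighted maximum of multi-step spans for non-robust $Q$-learning. Running their construction over all admissible kernels would still require overlap estimates for perturbed products and a linearization of $\bH$. We avoid both by perturbing after the semi-norm has been built. For entrywise positive nominal kernels, where the span itself contracts, a direct overlap argument appears in \cite{online}.

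The usual route to mean-square bounds for contractive stochastic approximation is the Moreau envelope \cite{chen2020,zhang2021}, surveyed in \cite{survey}. Subtracting the averaged noise is an older device \cite{tsitsiklis,wainwright,bravo}. Chandak \cite{chandak} recently used it to give the simplest analysis we know for an arbitrary norm and unbiased multiplicative noise. That proof has four steps: a drift inequality for $y$, a martingale bound for $z$, a rate under a provisional bound on the iterates, and an induction that justifies this bound. We use the same splitting. Our addition is the joint potential $\Phi$, which replaces the four steps by one recursion and also covers biased noise, as the MLMC estimator requires.

\section{Setting}\label{sec:setting}

Let $\mcs$ and $\mca$ be finite state and action spaces of sizes $S$ and $A$, with rewards $r(s,a)\in[0,1]$. We take $S\ge2$, since a single state leaves no transition to learn. The learner draws independent next states from the nominal rows $\tp^a_s\in\Delta(\mcs)$. The uncertainty set is $\cp=\bigotimes_{s,a}\cp^a_s$, with support functions
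\[
\sigma^a_s(V)=\min_{p\in\cp^a_s}p^\top V .
\]
We write $\Pi$ for the stationary policies, $\Pi_{\det}$ for the deterministic ones, and $\kp^\pi$, $r^\pi$ for the transition matrix and reward vector induced by $\pi$. The objective is $g^\pi=\min_{\kp\in\cp}g^\pi_\kp$, where $g^\pi_\kp$ is the long-run average reward of $\pi$ under $\kp$. The robust Bellman operator of $\pi$ is
\[
(\bT^\pi V)(s)=\sum_a\pi(a|s)\bigl[r(s,a)+\sigma^a_s(V)\bigr].
\]

Let $\e$ be the all-ones vector, $\spn v=\max v-\min v$ and $\TV(p,q)=\frac12\|p-q\|_1$. For probability vectors $p,q$,
\begin{equation}\label{eq:tv}
|(p-q)^\top v|\le \TV(p,q)\,\spn v .
\end{equation}
Thus a stochastic matrix never increases the span, and it multiplies the span by at most $1-\beta$ if any two of its rows share mass $\beta$. For each uncertainty set of radius $\delta$, we now define a number $\theta$ and the estimator $\hat\sigma^a_s$ used in \cite{XGA}.

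\medskip\noindent\textbf{Contamination Uncertainty Set.}
Here $\cp^a_s=\{(1-\delta)\tp^a_s+\delta q:q\in\Delta(\mcs)\}$ with $0\le\delta<1$, so $\sigma^a_s(V)=(1-\delta)(\tp^a_s)^\top V+\delta\min V$. The estimator is $\hat\sigma^a_s(V)=(1-\delta)V(s')+\delta\min V$ with $s'\sim\tp^a_s$. We set $\theta=0$.

\medskip\noindent\textbf{Wasserstein and Total Variation Uncertainty Sets.}
Given a metric $d$ on $\mcs$ and $l\ge1$, let $W_l(p,q)^l$ be the least value of $\E\,d(X,Y)^l$ over couplings of $p$ and $q$. Then $\cp^a_s=\{q:W_l(\tp^a_s,q)\le\delta\}$. The total variation (TV) set is the special case of the discrete metric with $l=1$. We set
\[
\theta=(\delta/d_{\min})^l,\qquad d_{\min}=\min_{x\ne y}d(x,y),
\]
so that $\theta=\delta$ for TV. Since $W_l^l\ge d_{\min}^l\TV$, every $q\in\cp^a_s$ satisfies $\TV(q,\tp^a_s)\le\theta$.

For fixed $V$, let $f(p)=\min\{q^\top V:W_l(p,q)\le\delta\}$. The truncated MLMC estimator draws a level $j\in\{0,\dots,N_{\max}\}$ with probability $\omega_j$, where $\omega_j=2^{-j-1}$ for $j<N_{\max}$ and $\omega_{N_{\max}}=2^{-N_{\max}}$. It then draws $2^{j+1}$ samples from $\tp^a_s$ and returns
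\[
\hat\sigma^a_s(V)=f(\hat p_{\rm first})+\frac{D_j}{\omega_j},\qquad
D_j=f(\hat p_{\rm all})-\tfrac12f(\hat p_{\rm odd})-\tfrac12f(\hat p_{\rm even}).
\]
The four arguments are the empirical distributions of the first sample, of all samples, and of the odd- and even-numbered samples.

\medskip
The squared bias and the variance of the estimators will be controlled by
\begin{equation}\label{eq:cbcv}
(\cb,\cv)=
\begin{cases}
(0,\,1)&\text{for contamination},\\
\bigl(S2^{-N_{\max}},\ 5S(N_{\max}+1)\bigr)&\text{for TV and Wasserstein}.
\end{cases}
\end{equation}

\section{Robust $Q$-learning}\label{sec:Q}

\subsection{Optimal robust Bellman equation}

For $Q\in\R^{S\times A}$, let $V_Q(s)=\max_aQ(s,a)$ and $(\bH Q)(s,a)=r(s,a)+\sigma^a_s(V_Q)$. Fix an anchor $(s_0,a_0)$. The optimal robust $Q$-function is the solution $Q^*$ of
\begin{equation}\label{eq:bellman}
\bH Q^*=Q^*+g\e\ \text{ for some }g\in\R,\qquad Q^*(s_0,a_0)=0 .
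\end{equation}
See \cite[Lemma 4.1]{wang2023} for the connection between this equation and optimal policies. Existence and uniqueness of $Q^*$ are part of Theorem~\ref{thm:contraction}.

\begin{assumption}\label{ass:Q}
There are $L\ge1$, $\beta\in(0,1)$ and $\nu\in\Delta(\mcs)$ such that every row of $\tp^{\pi_L}\cdots\tp^{\pi_1}$ dominates $\beta\nu$, for all $\pi_1,\dots,\pi_L\in\Pi_{\det}$. The radius satisfies $2L\theta<\beta$.
\end{assumption}

The hypotheses of \cite{XGA} imply Assumption~\ref{ass:Q}. The overlap condition is their Assumption A.1, where an overlap equal to $1$ may be lowered slightly. Their radius restrictions include $\delta<\beta/(2L)$ for TV and $\delta<d_{\min}\beta/(2L)$ for Wasserstein, each of which gives $2L\theta<\beta$. We do not need their irreducibility assumption, or the further radius restriction that preserves irreducibility. Throughout, we write
\begin{equation}\label{eq:kappa}
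\kappa=\frac\beta L-2\theta\in(0,1),\qquad\gamma=1-\kappa .
\end{equation}

\subsection{Semi-norm contraction of the optimal robust Bellman operator}

For a finite set $\Gamma$ of policies and $v\in\R^S$, define
\begin{equation}\label{eq:seminorm}
\|v\|_\Gamma=\sum_{k=0}^{L-1}n_k(v),\qquad
n_k(v)=\max_{\pi_1,\dots,\pi_k\in\Gamma}\spn{\tp^{\pi_k}\cdots\tp^{\pi_1}v},
\end{equation}
where $n_0(v)=\spn v$. Each $n_k$ is a semi-norm bounded by the span. Hence $\|\cdot\|_\Gamma$ is a semi-norm, and
\begin{equation}\label{eq:equiv}
\spn v\le\|v\|_\Gamma\le L\spn v .
\end{equation}
For $\pi\in\Pi_{\det}$, call the vector $Q_\pi(s)=Q(s,\pi(s))$ a \emph{slice} of $Q$, and put
\[
\|Q\|_H=\max_{\pi\in\Pi_{\det}}\|Q_\pi\|_{\Pi_{\det}} .
\]
This semi-norm depends neither on the type of uncertainty set nor on its radius.

\begin{theorem}[cf.\ {\cite[Theorem 4.3]{XGA}}]\label{thm:contraction}
The semi-norm $\|\cdot\|_H$ satisfies $\frac12\spn Q\le\|Q\|_H\le L\spn Q$, so its kernel is $\{c\e:c\in\R\}$. Under Assumption~\ref{ass:Q},
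\[
\|\bH Q-\bH Q'\|_H\le\gamma\,\|Q-Q'\|_H\qquad\text{for all }Q,Q'\in\R^{S\times A}.
\]
Moreover, \eqref{eq:bellman} has a unique solution, and $\spn{V_{Q^*}}\le L/\kappa$.
\end{theorem}

\begin{proof}[Proof sketch]
A nominal step shifts the sum \eqref{eq:seminorm} by one place, exchanging $n_0$ for $n_L\le(1-\beta)n_0$. By \eqref{eq:tv} and \eqref{eq:equiv}, the adversary adds at most $2L\theta\,n_0$. Maximizing over actions costs nothing, because $V_Q-V_{Q'}$ is a convex combination of slices of $Q-Q'$. The full proof is in Appendix~\ref{app:contraction}.
\end{proof}

\subsection{Simulation-based robust $Q$-learning}

Algorithm~\ref{alg:Q} is the synchronous method of \cite{XGA}. For a constant $C$ specified below, we choose its parameters so that
\begin{equation}\label{eq:params}
\eta_t=\frac{4}{\kappa(t+K)},\qquad K=\frac{16\,C\cv}{\kappa^3},\qquad C\cb\le\frac{\kappa^2}4 .
\end{equation}
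The last condition is a lower bound on $N_{\max}$, and it is vacuous for contamination.

\begin{algorithm}[ht]
\caption{Robust average-reward $Q$-learning \cite{XGA}}\label{alg:Q}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State $\hat\bH_t(s,a)\gets r(s,a)+\hat\sigma^a_s(V_{Q_t})$ for every $(s,a)$, using fresh samples
\State $Q_{t+1}\gets(1-\eta_t)Q_t+\eta_t\hat\bH_t$
\State $Q_{t+1}\gets Q_{t+1}-Q_{t+1}(s_0,a_0)\,\e$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[cf.\ {\cite[Theorems 4.4 and A.8]{XGA}}]\label{thm:Q}
Let Assumption~\ref{ass:Q} hold, let $B=\spn{V_{Q^*}}$, and choose the parameters by \eqref{eq:params} with $C=4L^2SA$. For every $Q_0$ and every $T\ge1$,
\begin{equation}\label{eq:rate}
\E\|Q_T-Q^*\|_\infty^2\le
\frac{4K^2\|Q_0-Q^*\|_H^2}{\gamma\,(T+K)^2}+\frac{4KB^2}{T+K}+\frac{8\,C\cb B^2}{\kappa^2}.
\end{equation}
Consequently, up to problem-dependent constants, $\E\|Q_T-Q^*\|_\infty^2\le\epsilon^2$ is achieved with $\cO(SA\,\epsilon^{-2})$ samples for contamination, and with $\cO(SA\,\epsilon^{-2}\log^2(1/\epsilon))$ expected samples for TV and Wasserstein. The constants depend neither on $\epsilon$ nor on the greedy policies encountered.
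\end{theorem}

\begin{proof}[Proof sketch]
Both parts of the splitting $Q_t-Q^*=y_t+z_t$ evolve by convex combinations, and only $z_t$ receives fresh noise. We bound $\|y_{t+1}\|_H^2$ by convexity and $\E|z_{t+1}|^2$ by the bias--variance identity. Adding the two bounds with weights $1/\gamma$ and $1/(1-\gamma)$ gives a closed recursion. The full proof is in Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
As in \cite{XGA}, the displayed factor $SA$ counts the estimator calls in one iteration, and $K$ grows linearly with $N_{\max}$. Neither result claims that the remaining constant is free of the dimension. In \cite{XGA} it contains norm-equivalence and smoothing constants on $\R^{SA}$. Here it is explicit, and polynomial in $S$ and $A$. Our $B$ is the quantity that \cite{XGA} bounds by $4t_{\rm mix}$. The bias term in \eqref{eq:rate} is of order $2^{-N_{\max}}$, compared with $2^{-N_{\max}/2}$ there.
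\end{remark}

\section{Actor-Critic}\label{sec:AC}

This section is not needed for the main result. It shows that the same lemmas give the other guarantees of \cite{XGA}.

\begin{assumption}\label{ass:AC}
There are $L\ge1$ and $\beta>2L\theta$ such that, for each $\pi\in\Pi$, every entry of $(\tp^\pi)^L$ is at least $\beta$.
\end{assumption}

This follows from the ergodicity assumption and radius restrictions of \cite[Section 5]{XGA}, where $L$ and $\beta$ are called $\bar m$ and $\bar b_0$. We keep the notation \eqref{eq:kappa}. Let $V^\pi$ solve $\bT^\pi V^\pi=V^\pi+g^\pi\e$ with $V^\pi(s_0)=0$, and put $Q^\pi(s,a)=r(s,a)-g^\pi+\sigma^a_s(V^\pi)$. Let $\kp_\pi\in\cp$ attain $\sigma^a_s(V^\pi)$ in every row, and let $d^\pi_\kp$ be the stationary distribution of $\kp^\pi$. Appendix~\ref{app:AC} checks that these objects are well defined.

\paragraph{Critic analysis.}
Let $\hat\bT^\pi$ be $\bT^\pi$ with each $\sigma^a_s$ replaced by a fresh estimate. The critic of \cite{XMA,XGA} has three stages.
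\begin{enumerate}
\item From a fixed $V_0$, run $T$ steps of $V_{t+1}=(1-\eta_t)V_t+\eta_t\hat\bT^\pi V_t$, subtracting $V_{t+1}(s_0)\e$ after each step.
\item Let $\hat g$ be the mean of $T$ fresh copies of $\frac1S\e^\top(\hat\bT^\pi V_T-V_T)$.
\item Return $\hat Q^\pi(s,a)=r(s,a)-\hat g+\bar\sigma^a_s$, where $\bar\sigma^a_s$ is the mean of $J$ fresh copies of $\hat\sigma^a_s(V_T)$.
\end{enumerate}

\begin{theorem}[cf.\ {\cite[Theorem 5.2]{XGA}}]\label{thm:critic}
Under Assumption~\ref{ass:AC}, one choice of parameters gives $\E\|\hat Q^\pi-Q^\pi\|_\infty^2\le\epsilon^2$ for every $\pi\in\Pi$. The expected number of samples is $\tilde\cO(SA\,\epsilon^{-2})$ for contamination and $\tilde\cO((SA)^2\epsilon^{-2})$ for TV and Wasserstein. The constants depend only on $S$, $L$, $\kappa$ and $V_0$.
\end{theorem}

\paragraph{Actor-critic sample complexity.}
The actor update is
\[
\pi_{k+1}(\cdot|s)=\arg\max_{p\in\Delta(\mca)}\Bigl\{\zeta_k\langle\hat Q^{\pi_k}(s,\cdot),p\rangle-\|p-\pi_k(\cdot|s)\|_2^2\Bigr\}.
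\]
Let $\pi^*$ be an optimal policy. Let $M>1$ satisfy $d^{\pi^*}_\kp\le M\,d^\pi_{\kp_\pi}$ entrywise for all $\pi\in\Pi$ and $\kp\in\cp$, and put $\lambda=1-1/M$.

\begin{theorem}[cf.\ {\cite[Theorem 5.6]{XGA}}]\label{thm:actor}
Under Assumption~\ref{ass:AC}, such an $M$ exists. If $\zeta_0>0$, $\zeta_{k+1}\ge\zeta_k/\lambda$ and $\E\|\hat Q^{\pi_k}-Q^{\pi_k}\|_\infty\le\epsilon$ for all $k$, then
\[
\E[g^{\pi^*}-g^{\pi_k}]\le\lambda^k+2k\lambda^{k-1}/\zeta_0+2M\epsilon .
\]
\end{theorem}

Thus $\cO(\log(1/\epsilon))$ calls to the critic, each with fresh samples, yield an $\cO(\epsilon)$-optimal policy in expectation. Both theorems are proved in Appendix~\ref{app:AC}.

\section{Conclusion}

The finite-sample guarantees of \cite{XGA} follow from three short lemmas: a telescoping semi-norm built from the nominal kernel, a moment bound for the estimator, and a two-term potential. The last lemma uses no structure of Markov decision processes, so it also applies to other contractive iterations with biased, multiplicative noise.

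\begin{thebibliography}{99}\small

\bibitem{blanchet} J.~Blanchet and P.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.

\bibitem{bravo} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.}, 2024.

\bibitem{chandak} S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

\bibitem{CCSW} Z.~Chen, Z.~Chen, N.~Si and S.~Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.

\bibitem{survey} Z.~Chen and S.~T.~Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309, 2026.

\bibitem{chen2020} Z.~Chen, S.~T.~Maguluri, S.~Shakkottai and K.~Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. \emph{NeurIPS}, 2020.

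\bibitem{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 2005.

\bibitem{lu} C.~Lu, Z.~Chen and N.~Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.

\bibitem{puterman} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{roch} Z.~Roch, G.~Atia and Y.~Wang. Model-free robust average-reward reinforcement learning with sample complexity analysis. arXiv:2505.12462, 2025.

\bibitem{rota} G.-C.~Rota and G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.}, 1960.

\bibitem{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. \emph{NeurIPS}, 2023.

\bibitem{online} \emph{Sublinear regret for online distributionally robust average-reward MDPs}. Preprint, arXiv:2612.48973.

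\bibitem{sun} Z.~Sun, S.~He, F.~Miao and S.~Zou. Policy optimization for robust average reward MDPs. \emph{NeurIPS}, 2024.

\bibitem{tsitsiklis} J.~Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 1994.

\bibitem{wainwright} M.~Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem{wang2023} Y.~Wang, A.~Velasquez, G.~Atia, A.~Prater-Bennette and S.~Zou. Model-free robust average-reward reinforcement learning. \emph{ICML}, 2023. arXiv:2305.10504.

\bibitem{wang2024} Y.~Wang, S.~Zou and Y.~Wang. Model-free robust reinforcement learning with sample complexity analysis. arXiv:2406.17096, 2024.

\bibitem{xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{J. Mach. Learn. Res.}, 2022.

\bibitem{XGA} Y.~Xu, S.~Ganesh and V.~Aggarwal. Efficient Q-learning and actor-critic methods for robust average-reward reinforcement learning. \emph{UAI}, 2026. arXiv:2506.07040.

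\bibitem{XMA} Y.~Xu, W.~U.~Mondal and V.~Aggarwal. Finite-sample analysis of policy evaluation for robust average reward reinforcement learning. \emph{NeurIPS}, 2025. arXiv:2502.16816.

\bibitem{yang} Y.~Yang, Y.~Chen and Y.~Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

\bibitem{zhang2021} S.~Zhang, Z.~Zhang and S.~T.~Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix

\section{Missing Proofs for Section~\ref{sec:Q}}\label{app:Q}

\subsection{Proof of Theorem~\ref{thm:contraction}}\label{app:contraction}

\begin{lemma}\label{lem:telescope}
Let $\Gamma$ be a finite set of policies with $n_L\le(1-\beta)n_0$, and let $2L\theta<\beta$. Then
\[
\|\bT^\pi V-\bT^\pi V'\|_\Gamma\le\gamma\,\|V-V'\|_\Gamma\qquad\text{for all }\pi\in\Gamma\text{ and }V,V'\in\R^S .
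\]
\end{lemma}

\begin{proof}
Put $v=V-V'$. Since $n_k(\tp^\pi v)\le n_{k+1}(v)$,
\[
\|\tp^\pi v\|_\Gamma\le\|v\|_\Gamma-n_0(v)+n_L(v)\le\|v\|_\Gamma-\beta\spn v .
\]
For contamination, $\bT^\pi V-\bT^\pi V'$ is $(1-\delta)\tp^\pi v$ plus a constant vector. For the other sets, $\sigma^a_s(V)-\sigma^a_s(V')$ lies between the minimum and the maximum of $p^\top v$ over $\cp^a_s$. By \eqref{eq:tv}, it is within $\theta\spn v$ of $(\tp^a_s)^\top v$. Hence $\bT^\pi V-\bT^\pi V'$ is $\tp^\pi v$ plus a vector of span at most $2\theta\spn v$. In every case, \eqref{eq:equiv} gives
\[
\|\bT^\pi V-\bT^\pi V'\|_\Gamma\le\|\tp^\pi v\|_\Gamma+2L\theta\spn v
\le\|v\|_\Gamma-\kappa L\spn v\le\gamma\|v\|_\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
The bound $\|Q\|_H\le L\spn Q$ follows from \eqref{eq:equiv}. Two entries of $Q$ at different states lie in a common slice, so they differ by at most $\|Q\|_H$. Two entries at the same state can both be compared with one entry at another state. Hence $\spn Q\le2\|Q\|_H$.

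Let $\Gamma=\Pi_{\det}$. For each $s$, the number $V_Q(s)-V_{Q'}(s)$ lies between the smallest and the largest entry of $(Q-Q')(s,\cdot)$. So $V_Q-V_{Q'}$ lies in a box whose vertices are slices of $Q-Q'$. Since a semi-norm is convex,
\begin{equation}\label{eq:box}
\spn{V_Q-V_{Q'}}\le\|V_Q-V_{Q'}\|_\Gamma\le\|Q-Q'\|_H .
\end{equation}
Assumption~\ref{ass:Q} and \eqref{eq:tv} give $n_L\le(1-\beta)n_0$. As $(\bH Q)_\pi=\bT^\pi V_Q$, Lemma~\ref{lem:telescope} and \eqref{eq:box} yield
\[
\|\bH Q-\bH Q'\|_H=\max_{\pi\in\Gamma}\|\bT^\pi V_Q-\bT^\pi V_{Q'}\|_\Gamma\le\gamma\|Q-Q'\|_H .
\]
Banach's theorem on $\R^{S\times A}/\R\e$ now gives a unique solution of \eqref{eq:bellman}. Finally, $\bH0=r$, so $\|Q^*\|_H=\|\bH Q^*\|_H\le L+\gamma\|Q^*\|_H$. By \eqref{eq:box} with $Q'=0$, we get $\spn{V_{Q^*}}\le\|Q^*\|_H\le L/\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Q}}\label{app:rate}

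\begin{lemma}\label{lem:estimator}
With $\cb,\cv$ as in \eqref{eq:cbcv}, the estimator $\hat\sigma^a_s(V)$ of $\sigma^a_s(V)$ has squared bias at most $\cb\spn V^2$ and variance at most $\cv\spn V^2$. It uses one sample for contamination, and $N_{\max}+2$ samples in expectation otherwise.
\end{lemma}

\begin{proof}
The contamination estimator is unbiased and takes values in $[\min V,\max V]$, which settles that case. The expected cost of the MLMC estimator is $\sum_j\omega_j2^{j+1}=N_{\max}+2$.

We claim that $|f(p)-f(p')|\le\TV(p,p')\spn V$. Let $q$ attain $f(p)$, and let $R$ be a stochastic matrix that transports $p$ to $q$ at cost at most $\delta^l$. Starting from $p'$, move the common part $\min(p,p')$ by $R$ and leave the rest in place. This also costs at most $\delta^l$, and the resulting distribution $q'$ shares mass at least $1-\TV(p,p')$ with $q$. By \eqref{eq:tv}, $f(p')\le q'^\top V\le f(p)+\TV(p,p')\spn V$. The claim follows by symmetry.

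Let $\hat p_m$ be the empirical distribution of $m$ samples from $p=\tp^a_s$. The claim and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:plugin}
\E\bigl(f(\hat p_m)-f(p)\bigr)^2\le\frac S4\,\E\|\hat p_m-p\|_2^2\,\spn V^2\le\frac{S}{4m}\spn V^2 .
\end{equation}
At level $j$ we have $\E D_j=\E f(\hat p_{2^{j+1}})-\E f(\hat p_{2^j})$. Summing over $j$ gives $\E\hat\sigma^a_s(V)=\E f(\hat p_m)$ with $m=2^{N_{\max}+1}$, so \eqref{eq:plugin} bounds the bias. Next, \eqref{eq:plugin} and the triangle inequality in $L^2$ give $\E D_j^2\le S2^{-j}\spn V^2\le2S\omega_j\spn V^2$. Therefore
\[
\mathrm{Var}\,\hat\sigma^a_s(V)\le2\,\E\bigl(f(\hat p_1)-f(p)\bigr)^2+2\sum_{j=0}^{N_{\max}}\frac{\E D_j^2}{\omega_j}
\le5S(N_{\max}+1)\spn V^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:SA}
Let $\|\cdot\|$ be a semi-norm on $\R^n$ with $\|x\|\le L\spn x$, and let $\gamma=1-\kappa\in(0,1)$. Let $x_0$ be deterministic, and let
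\[
x_{t+1}=(1-\eta_t)x_t+\eta_t(u_t+w_t)+c_t\e,\qquad\|u_t\|\le\gamma\|x_t\|,\quad c_t\in\R,
\]
where $x_t,w_0,\dots,w_{t-1}$ are measurable with respect to the history $\mathcal F_t$. Suppose that, given $\mathcal F_t$, each coordinate of $w_t$ has squared mean at most $\cb(B+\|x_t\|)^2$ and variance at most $\cv(B+\|x_t\|)^2$, where $\cv\ge1$. If \eqref{eq:params} holds with $C=4L^2n$, then for all $t\ge0$,
\begin{equation}\label{eq:SA}
\E\|x_t\|^2\le\frac{K^2\|x_0\|^2}{\gamma\,(t+K)^2}+\frac{KB^2}{t+K}+\frac{2\,C\cb B^2}{\kappa^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $|z|=\sqrt2\,L\|z\|_2$, so that $\|z\|\le|z|$. By \eqref{eq:params}, we have $\eta_t\le1$ and $C(\cb+\eta_t\cv)\le\kappa^2/2$. Define
\[
z_0=0,\qquad z_{t+1}=(1-\eta_t)z_t+\eta_tw_t,\qquad y_t=x_t-z_t,\qquad
\Phi_t=\frac{\|y_t\|^2}\gamma+\frac{|z_t|^2}\kappa .
\]
Since $\gamma+\kappa=1$, the Cauchy--Schwarz inequality gives
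\begin{equation}\label{eq:dominate}
\|x_t\|^2\le(\|y_t\|+|z_t|)^2\le\Phi_t .
\end{equation}
We have $y_{t+1}=(1-\eta_t)y_t+\eta_tu_t+c_t\e$ and $\|\e\|=0$. The square of a semi-norm is convex, so
\begin{align*}
\|y_{t+1}\|^2&\le(1-\eta_t)\|y_t\|^2+\eta_t\gamma^2\|x_t\|^2,\\
\E_t|z_{t+1}|^2&=|(1-\eta_t)z_t+\eta_t\E_tw_t|^2+\eta_t^2\,\E_t|w_t-\E_tw_t|^2\\
&\le(1-\eta_t)|z_t|^2+\eta_t\,C(\cb+\eta_t\cv)\,(B^2+\|x_t\|^2).
\end{align*}
Divide the first bound by $\gamma$ and the second by $\kappa$, and add. The coefficient of $\|x_t\|^2$ is then at most $\eta_t(\gamma+\kappa/2)$. Using \eqref{eq:dominate} and writing $m=t+K$, we obtain
\[
\E_t\Phi_{t+1}\le\Bigl(1-\frac{\kappa\eta_t}2\Bigr)\Phi_t+\frac{\eta_tC(\cb+\eta_t\cv)B^2}{\kappa}
=\Bigl(1-\frac2m\Bigr)\Phi_t+\frac{KB^2}{m^2}+\frac2m\cdot\frac{2\,C\cb B^2}{\kappa^2}.
\]
Now $\Phi_0=\|x_0\|^2/\gamma$, $m\ge2$, and
\[
\Bigl(1-\frac2m\Bigr)\frac1{m^2}\le\frac1{(m+1)^2},\qquad
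\Bigl(1-\frac2m\Bigr)\frac1m+\frac1{m^2}\le\frac1{m+1}.
\]
By induction, $\E\Phi_t$ is at most the right side of \eqref{eq:SA}. Together with \eqref{eq:dominate}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Apply Lemma~\ref{lem:SA} to $\|\cdot\|_H$ with
\[
x_t=Q_t-Q^*,\qquad u_t=\bH Q_t-\bH Q^*,\qquad w_t=\hat\bH_t-\bH Q_t .
\]
The anchoring and the scalar $g$ in \eqref{eq:bellman} contribute only to $c_t$. Theorem~\ref{thm:contraction} gives $\|u_t\|_H\le\gamma\|x_t\|_H$. By \eqref{eq:box}, $\spn{V_{Q_t}}\le B+\|x_t\|_H$, so Lemma~\ref{lem:estimator} gives the conditions on $w_t$. Since $x_T(s_0,a_0)=0$, we have $\|x_T\|_\infty\le\spn{x_T}\le2\|x_T\|_H$, and \eqref{eq:rate} follows.

For accuracy $\epsilon$, take the least $N_{\max}$ that satisfies \eqref{eq:params} and $24\,C\cb B^2\le\kappa^2\epsilon^2$. Then $N_{\max}=\cO(\log(1/\epsilon))$. Each term of \eqref{eq:rate} is at most $\epsilon^2/3$ once
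\[
T\ge K\Bigl(\frac{12B^2}{\epsilon^2}+\frac{4\|Q_0-Q^*\|_H}{\sqrt\gamma\,\epsilon}\Bigr).
\]
The algorithm makes $SA\cdot T$ estimator calls. Both $K$ and the expected cost of a call are $\cO(1)$ for contamination and $\cO(N_{\max}+1)$ otherwise, which gives the stated sample counts.
\end{proof}

\begin{remark}
Minimizing $\Phi$ over all splittings $x=y+z$ would produce a Moreau envelope of the squared semi-norm. Letting the recursion choose the splitting is what removes the need for gradients and smoothness estimates.
\end{remark}

\begin{remark}
For contamination and TV with $0<\delta<1$, Assumption~\ref{ass:Q} can be dropped. We use a description of these sets that is familiar from the discounted theory \cite{iyengar,shi}. The TV ball consists of the distributions $\mu+\delta q$, where $0\le\mu\le\tp^a_s$ has mass $1-\delta$ and $q\in\Delta(\mcs)$ is arbitrary. The contamination set is obtained by fixing $\mu=(1-\delta)\tp^a_s$. In both cases $\sigma^a_s(V)=\delta\min V+\min_\mu\mu^\top V$. So, with $v=V_Q-V_{Q'}$, all entries of $\bH Q-\bH Q'$ lie in one translate of the interval $(1-\delta)[\min v,\max v]$. Hence $\spn{\bH Q-\bH Q'}\le(1-\delta)\spn{Q-Q'}$. The proof above then gives \eqref{eq:rate} with $L=1$, $\kappa=\delta$ and the span in place of $\|\cdot\|_H$.
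\end{remark}

\section{Missing Proofs for Section~\ref{sec:AC}}\label{app:AC}

Under Assumption~\ref{ass:AC}, Lemma~\ref{lem:telescope} applies to $\Gamma=\{\pi\}$ for each $\pi\in\Pi$, always with the same $\gamma$. As in the proof of Theorem~\ref{thm:contraction}, there is a unique pair $(V^\pi,g)$ with $\bT^\pi V^\pi=V^\pi+g\e$ and $V^\pi(s_0)=0$. It satisfies $\|V^\pi\|_{\{\pi\}}\le L/\kappa$.

Let $\kp\in\cp$. For contamination, every entry of $(\kp^\pi)^L$ is at least $(1-\delta)^L\beta$. For the other sets every entry is at least $\beta-L\theta$, because by \eqref{eq:tv}, replacing one factor $\tp^\pi$ by $\kp^\pi$ changes an entry by at most $\theta$. So $d^\pi_\kp$ is unique and its entries obey the same positive lower bound. In particular, $M$ exists. By stationarity,
\begin{equation}\label{eq:gain}
g^\pi_\kp=(d^\pi_\kp)^\top(r^\pi+\kp^\pi V-V)\ge(d^\pi_\kp)^\top(\bT^\pi V-V)\qquad\text{for all }V\in\R^S,
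\end{equation}
with equality if every row of $\kp$ attains $\sigma^a_s(V)$. Taking $V=V^\pi$ shows that $g=g^\pi=g^\pi_{\kp_\pi}$.

\subsection{Proof of Theorem~\ref{thm:critic}}

Here $\lesssim$ hides constants that depend only on $S$, $L$, $\kappa$ and $V_0$. Apply Lemma~\ref{lem:SA} to $x_t=V_t-V^\pi$ with the semi-norm $\|\cdot\|_{\{\pi\}}$, $n=S$ and $B=L/\kappa$. Each noise coordinate is a convex combination of estimator errors, so it obeys the bounds of Lemma~\ref{lem:estimator}. The parameters \eqref{eq:params} do not depend on $\pi$. Since $x_T(s_0)=0$, we obtain
\[
\E\|V_T-V^\pi\|_\infty^2\lesssim\cb+\cv/T,\qquad\E\spn{V_T}^2\lesssim1 .
\]
Each $\sigma^a_s$ is $1$-Lipschitz for $\|\cdot\|_\infty$. If stages 2 and 3 used the exact values $\sigma^a_s(V_T)$, the output would therefore be within $3\|V_T-V^\pi\|_\infty$ of $Q^\pi$.

It remains to bound the sampling errors, conditionally on $V_T$. By Lemma~\ref{lem:estimator}, the sampling error of $\hat g$ has mean square at most $(\cb+\cv/T)\spn{V_T}^2$. Bounding a maximum by a sum gives
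\[
\E\Bigl[\max_{s,a}\bigl(\bar\sigma^a_s-\sigma^a_s(V_T)\bigr)^2\Bigm|V_T\Bigr]\le SA\,(\cb+\cv/J)\spn{V_T}^2 .
\]
For contamination, the estimates are unbiased and lie in an interval of length $\spn{V_T}$. Hoeffding's inequality and a union bound then improve the factor $SA$ to $\cO(\log(2SA))$.

So it suffices to take $N_{\max}=\Theta(\log(SA/\epsilon))$ and $T=\Theta(\cv\epsilon^{-2})$, with $J=\Theta(\log(2SA)\epsilon^{-2})$ for contamination and $J=\Theta(SA\,\cv\epsilon^{-2})$ otherwise. The critic makes $SA(2T+J)$ estimator calls, which gives the stated counts. \qed

\subsection{Proof of Theorem~\ref{thm:actor}}

We treat the update as approximate policy iteration, a standard view of mirror ascent with growing steps \cite{xiao}. Inequality \eqref{eq:gain} plays the role of the robust performance-difference bounds of \cite{sun}.

Put $V=V^{\pi_k}$, $\epsilon_k=\|\hat Q^{\pi_k}-Q^{\pi_k}\|_\infty$ and $G(s)=\max_aQ^{\pi_k}(s,a)-V(s)$. For every policy $\pi$,
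\[
(\bT^\pi V-V)(s)-g^{\pi_k}=\langle Q^{\pi_k}(s,\cdot),\pi(\cdot|s)\rangle-V(s)\le G(s).
\]
Taking $\pi=\pi_k$ shows that $G\ge0$. The penalty in the actor update lies in $[0,2]$. Comparing $\pi_{k+1}$ with a greedy action therefore shows that, for $\pi=\pi_{k+1}$, the left side is at least $G(s)-2\epsilon_k-2/\zeta_k$.

Let $\mu$ and $\mu'$ be the stationary distributions for the pairs $(\pi^*,\kp_{\pi_k})$ and $(\pi_{k+1},\kp_{\pi_{k+1}})$. Apply \eqref{eq:gain} to both pairs, noting that it is an equality for the first. This gives
\[
g^{\pi^*}-g^{\pi_k}\le\mu^\top G,\qquad
g^{\pi_{k+1}}-g^{\pi_k}\ge\mu'^\top G-2\epsilon_k-2/\zeta_k .
\]
Since $G\ge0$ and $\mu\le M\mu'$,
\[
g^{\pi^*}-g^{\pi_{k+1}}\le\lambda\,(g^{\pi^*}-g^{\pi_k})+2\epsilon_k+2/\zeta_k .
\]
Take expectations and iterate, using $1/\zeta_k\le\lambda^k/\zeta_0$ and $g^{\pi^*}-g^{\pi_0}\le1$. \qed

\end{document}
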